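# Graph Neural Networks on Relatively Sparse Graphs over Rough Manifolds: Direct and Inverse Convergence Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study graph neural networks (GNNs) on the graph that joins two of $n$ uniform samples from a closed manifold of dimension $d\ge2$ when their distance is at most $\sqrt\epsilon$. The degree parameter $D=n\epsilon^{d/2}$ only has to exceed a constant times $\log n$. We prove that GNNs with bounded continuous filters converge to manifold neural networks (MNNs) as $\epsilon\to0$ on every closed Lipschitz manifold. For bounded signals and filters that are regular at high frequencies, we bound the error by $1/D$ plus a term set by the oscillation of the tangent planes. On manifolds of class $C^{1,\alpha}$ for some $\alpha>0$, we also prove a converse. For $0<s<1$, networks with sufficiently regular impulse responses have mean absolute error $O(\epsilon^s+1/D)$ on all bounded signals **if and only if** the tangent field lies in the Besov space $B^s_{2,\infty}$. On surfaces, the same condition determines the exponent of the $L^2$ error.

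**Index Terms**—Graph neural networks, manifold neural networks, relatively sparse graphs, Lipschitz manifolds, inverse theorems

## I. INTRODUCTION

Point clouds are commonly processed by linking nearby points and running a GNN on the resulting graph. If the points lie on a manifold, the GNN discretizes an MNN, and the discretization error tells us how many points and edges are needed.

Wang, Ruiz and Ribeiro [1], [2] bound this error by $O(\sqrt\epsilon+\sqrt{\log n/n})$ on smooth manifolds. Their proof rests on the eigenpair estimates of [3], so its probability guarantee requires at least $D\gtrsim\epsilon^{-2}\log n$. This excludes logarithmic degrees. The smoothness assumption also excludes the meshed shapes of their experiments.

In this paper we lift both restrictions and identify the geometric quantity that controls the rate. Theorems 1 and 2 cover closed Lipschitz manifolds, with no curvature bound and no assumption on the structure of the singular set. For bounded signals and admissible filters, the error $O(\sqrt\epsilon)$ already holds on every $C^{1,1/2}$ manifold, with degree $D\gtrsim\epsilon^{-1/2}$. Theorem 3 is an inverse theorem: among $C^{1,\alpha}$ manifolds, a convergence rate forces the matching regularity of the tangent planes.

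Earlier rates for networks assume smooth manifolds. They include $n^{-2/(d+6)}$, up to logarithms, for bandlimited signals on dense graphs [4], and bounds for sparse graphs [5]. Cheng and Wu [6] obtain the same exponent for the heat filter in the uniform norm. Eigenpairs converge at rate $n^{-2/(d+4)}$ in $H^1$, up to logarithms [7], and optimal homogenization rates are known on Euclidean domains [8]. Singular spaces are studied in [9]–[11]. In particular, Aino [11] proves the eigenvalue rate $(\log n/n)^{1/(d+2)}$ for singular embeddings of manifolds with bounded intrinsic curvature. Divol [12] bounds the sampling error of eigenpairs by $D^{-1/2}$ on very general spaces, without estimating the geometric bias there. We know of no earlier inverse theorem for this problem.

We borrow several ideas. Residuals are measured in a dual energy norm, as in [7], [12], and combined with the Aubin–Nitsche duality argument. The kernel pair of Appendix A comes from [13]. Tilt excess and harmonic approximation go back to De Giorgi and Allard [14], and the interpolant comes from [15].

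Section II fixes notation. Section III constructs the graph and states two operator estimates. Section IV gives the convergence theorems, Section V the converse, and Section VI concludes. Proofs are in the Appendix.

## II. PRELIMINARIES

### A. Graph Filters and Graph Neural Networks

For $\mathbf x\in\mathbb R^n$, let $\|\mathbf x\|_{a,n}=(n^{-1}\sum_i|x_i|^a)^{1/a}$, with inner product $\langle\cdot,\cdot\rangle_n$ when $a=2$. A bounded frequency response $\hat h$ on $[0,\infty)$ defines the filter $\mathbf h(\mathbf L)=\hat h(\mathbf L)$ of a graph Laplacian $\mathbf L$. A GNN $\Phi(\mathbf H,\mathbf L,\mathbf x)$ has layers

$$\mathbf x_l^i=\sigma\Big(\sum_{j=1}^{F_{l-1}}\mathbf h_l^{ij}(\mathbf L)\mathbf x_{l-1}^j\Big),\qquad l=1,\dots,L.\tag{1}$$

We take $F_0=F_L=1$ and $F_l=F$ otherwise. The nonlinearity $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$.

### B. Lipschitz Manifolds and Manifold Neural Networks

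Throughout, $\mathcal M\subset\mathbb R^N$ is a *closed Lipschitz manifold* of dimension $d\ge2$. This means that it is compact and connected, and that each point has a relatively open neighborhood bi-Lipschitz to a ball of $\mathbb R^d$. After a dilation, its Hausdorff measure $\mu$ has mass one. Let $B(x,\rho)=\{y\in\mathcal M:|x-y|\le\rho\}$.

The tangent plane $T_x$ and the tangential gradient $\nabla$ exist almost everywhere. The Laplace–Beltrami operator $\mathcal L$ is the operator of the form $E(u,v)=\int\nabla u\cdot\nabla v\,d\mu$ on $H^1(\mathcal M)$. Its eigenpairs are $(\lambda_k,\phi_k)$, and $R=(1+\mathcal L)^{-1}$. Replacing $\mathbf L$ by $\mathcal L$ in (1) defines the MNN $\Phi(\mathbf H,\mathcal L,f)$.

Constants $c,C$ depend on $\mathcal M$ and on fixed exponents. We use the following classical facts, applied in charts.

- **(F1)** For small $\rho$, $\mu(B(x,\rho))\asymp\rho^d$ and $\min_b\int_{B(x,\rho)}|v-b|^2\le C\rho^2\int_{B(x,C\rho)}|\nabla v|^2$. Any $x,y$ are joined in $\mathcal M$ by a curve of length at most $C|x-y|$.
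- **(F2)** $R$ and $e^{-t\mathcal L}$ contract $L^\infty$. Also $1+\lambda_k\ge ck^{2/d}$ and $\|\phi_k\|_\infty\le C(1+\lambda_k)^{d/4}$ [16].
- **(F3)** $\|Rg\|_{W^{1,q}}\le C\|g\|_2$ for some $q=q_0>2$ [17]. If $\mathcal M$ is $C^1$, this holds for all finite $q\ge2$ with $1/q\ge1/2-1/d$ [18].
- **(F4)** If $\mathcal M$ is $C^{1,\alpha}$, then $\|R(g+\operatorname{div}V)\|_{C^1}\le C(\|g\|_\infty+\|V\|_{C^{\alpha/2}})$ [19].

We put $\vartheta=1-2/q_0$.

## III. SPARSE GRAPH CONSTRUCTION FROM ROUGH MANIFOLDS

Let $x_1,\dots,x_n$, $n\ge2$, be independent with law $\mu$, and let $\mathbf P_nf=(f(x_i))_i$. Put $r=\sqrt\epsilon$ and $c_d=(d+2)/\alpha_d$, where $\alpha_d$ is the volume of the unit ball of $\mathbb R^d$. The graph Laplacian $\mathbf L_n$ has weights

$$w_{ij}=\frac2nJ(x_i,x_j),\qquad J(x,y)=c_d\,r^{-d-2}\,\mathbf 1_{|x-y|\le r}.\tag{2}$$

This is the graph of [1], with the constant chosen so that the limit is $\mathcal L$. For suitable $\epsilon_0,C_0$ depending on $\mathcal M$, we always assume

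$$\epsilon\le\epsilon_0,\qquad D=n\epsilon^{d/2}\ge C_0\log n.\tag{3}$$

Let $\nu(x)$ be the unit $d$-vector of $T_x$, oriented by a chart. For hypersurfaces it can be identified with the unit normal. For $|x-y|$ below some $\rho_0>0$, the number $|\nu(x)-\nu(y)|$ does not depend on the chart.

**Definition 1** (Tangent regularity). Let

$$\tau_\rho(x)=\rho^{-d}\int_{B(x,\rho)}|\nu(y)-\nu(x)|^2d\mu(y).\tag{4}$$

For $0<s<1$ and $p\ge2$, $\mathcal M$ is *$(s,p)$-regular* if $\|\tau_\rho\|_{p/2}\le C\rho^{2s}$ for all $\rho\le\rho_0$.

Thus $(s,2)$-regularity means that $\nu$ is locally in $B^s_{2,\infty}$. A $C^{1,s}$ manifold is $(s,p)$-regular for every $p$. A tangent field of bounded variation, as on a mesh or the boundary of a convex body, gives $(1/2,2)$-regularity.

We treat four cases, each with a norm index $a$ and a bias $\omega(\epsilon)\ge\epsilon$.

| Case | Assumption on $\mathcal M$ | $a$ | $\omega(\epsilon)$ |
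|---|---|---|---|
| 0 | Lipschitz | 2 | some function tending to $0$ |
| 1 | Lipschitz and $(s,2)$-regular | 2 | $\epsilon^{\vartheta s}$ |
| 2 | $C^1$ and $(s,p)$-regular, with $p\ge d$, $p>2$ | 2 | $\epsilon^s$ |
| 3 | $C^{1,\alpha}$ for some $\alpha>0$, and $(s,2)$-regular | 1 | $\epsilon^s$ |

Let $R_n=(1+\mathbf L_n)^{-1}$ and $\Delta=R_n\mathbf P_n-\mathbf P_nR$. For a random variable $Z$, write $\mathsf m_t(Z)=(\mathbb E|Z|^t)^{1/t}$.

**Proposition 1.** *In each case, for all bounded $f$ and all $t\ge1$,*

$$\mathsf m_t(\|\Delta f\|_{a,n})\le C\big(\omega(\epsilon)+t/D\big)\|f\|_\infty.\tag{5}$$

*Proof.* See Appendix B. ∎

The next result shows that oscillating tangent planes necessarily create a bias. Let $\mathcal L_rv(x)=2\int J(x,y)(v(x)-v(y))d\mu(y)$ and $R_r=(1+\mathcal L_r)^{-1}$. For fixed $s\in(0,1)$, put

$$\mathsf T(r)=\|\tau_r\|_1,\qquad \mathsf T^*(r)=r^{2s}\Big(1+\sup_{r\le\rho\le\rho_0}\rho^{-2s}\mathsf T(\rho)\Big).$$

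**Proposition 2.** *If $\mathcal M$ is $C^{1,\alpha}$ for some $\alpha>0$, there are finitely many bounded $f_i\ge0$ such that, as $r\to0$,*

$$\sum_i\langle f_i,(R-R_r)f_i\rangle\ge c\,\mathsf T(r)-o(\mathsf T^*(r)).\tag{6}$$

*Proof.* See Appendix C. ∎

## IV. CONVERGENCE OF GNNS ON ROUGH MANIFOLDS

### A. Graph Filter Convergence

**Definition 2** (Diffusive filter). A filter is *$A$-diffusive* if $\hat h(\lambda)=b_0+\int_0^\infty\tilde h(t)e^{-t\lambda}dt$, where

$$|b_0|+\int_0^\infty(1+t)\big(|\tilde h|+|\tilde h'|+|\tilde h''|\big)dt\le A.$$

**Definition 3** (Spectrally regular filter). Let $z=(1+\lambda)^{-1}$ and $m=\lfloor d/2\rfloor+1$. A filter is *$(A,\gamma)$-regular* if $\hat h$ is uniformly within $\gamma$ of $\sum_{j<m}b_jz^j+z^mb(z)$, where $|b_j|$, $\sup|b|$ and the Lipschitz constant of $b$ on $[0,1]$ are at most $A$. If $\gamma>0$, we also require $\|\mathbf h(\mathcal L)\|_{\infty\to\infty}\le A$.

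With $\gamma=0$, Definition 3 includes heat filters, bounded rational filters, and Lipschitz filters that are constant above a cutoff. The tolerance $\gamma$ accommodates the frequency difference threshold of [1], read on the whole half-line above the cutoff.

A filter is *admissible* if it is $A$-diffusive (we then put $\gamma=0$), or if $a=2$ and it is $(A,\gamma)$-regular. Set

$$\delta_t=A\big(\omega(\epsilon)+t/D\big)+\gamma.$$

**Theorem 1** (Convergence of graph filters). *Assume (3) and one of Cases 0–3. For an admissible filter, bounded $f$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$\|\mathbf h(\mathbf L_n)\mathbf P_nf-\mathbf P_n\mathbf h(\mathcal L)f\|_{a,n}\le C\delta_t\|f\|_\infty.\tag{7}$$

*The same bound holds for $\mathsf m_t$ of the left side.*

*Proof.* See Appendix D. ∎

### B. Convergence of GNNs

**Theorem 2.** *In the setting of Theorem 1, let all filters be admissible with the same $A,\gamma$. Suppose their operator norms on $L^\infty(\mathcal M)$ and on $(\mathbb R^n,\|\cdot\|_{a,n})$ are at most $H$. Then, with probability at least $1-e^{-t}$,*

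$$\|\Phi(\mathbf H,\mathbf L_n,\mathbf P_nf)-\mathbf P_n\Phi(\mathbf H,\mathcal L,f)\|_{a,n}\le CL(FH)^{L-1}\delta_t\|f\|_\infty.$$

*The same bound holds for $\mathsf m_t$ of the left side.*

*Proof.* See Appendix D. ∎

One can always take $H=CA+\gamma$. For diffusive filters, any bound on $|b_0|+\int|\tilde h|$ will do.

On a $C^{1,1/2}$ manifold with $\gamma=O(\sqrt\epsilon)$, the choice $t=D\sqrt\epsilon\ge1$ gives error $O(\sqrt\epsilon)$ with probability at least $1-\exp(-n\epsilon^{(d+1)/2})$. In Cases 2 and 3 with $\gamma=0$, the choice $\epsilon=n^{-2/(d+2s)}$ gives expected error $O(n^{-2s/(d+2s)})$. This is faster than $n^{-2/(d+6)}$ when $s>d/(d+4)$, and faster than $n^{-2/(d+4)}$ when $s>d/(d+2)$.

**Corollary 1.** *On every closed Lipschitz manifold, for bounded continuous frequency responses and $f\in L^2$, the GNN error in $\|\cdot\|_{2,n}$ tends to zero in mean square as $\epsilon\to0$ subject to (3).*

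*Proof.* See Appendix D. ∎

## V. NECESSITY OF TANGENT REGULARITY

**Theorem 3.** *Let $\mathcal M$ be $C^{1,\alpha}$ for some $\alpha>0$, and let $0<s<1$. The following are equivalent.*

1. *$\mathcal M$ is $(s,2)$-regular.*
2. *For each network with diffusive filters and each bounded $f$, the expected error in $\|\cdot\|_{1,n}$ is $O(\epsilon^s+1/D)$, uniformly over (3).*
3. *The same holds for the one-layer ReLU network with $\hat h(\lambda)=(1+\lambda)^{-1}$ and each bounded $f\ge0$.*

*If these hold and $f$ is nonconstant, the expected error in statement 3 is at least $c_f/D-C_f\epsilon^s$ for small $\epsilon$, with $c_f>0$.*

*Proof.* See Appendix E. ∎

**Corollary 2.** *If also $d=2$, the supremum of the $s<1$ for which statement 2 holds in $\|\cdot\|_{2,n}$ equals the supremum of the $s<1$ for which $\mathcal M$ is $(s,2)$-regular.*

*Proof.* Since $\tau_\rho$ is bounded, $(s,2)$-regularity implies $(2s/p,p)$-regularity. Apply Case 2 and let $p\downarrow2$. For the converse, use $\|\cdot\|_{1,n}\le\|\cdot\|_{2,n}$ and Theorem 3. ∎

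For example, let a $C^{1,\alpha}$ hypersurface, $\alpha<1$, contain a scaled full period of the graph of $\sum_{j\ge0}2^{-j(1+\alpha)}\cos(2^jz_1)$. Parseval's identity gives $\mathsf T(r)\asymp r^{2\alpha}$, so its exponent is exactly $\alpha$. Hence $1/2$ is the smallest Hölder exponent that guarantees the bias $O(\sqrt\epsilon)$.

## VI. CONCLUSION

GNNs with bounded continuous filters converge on closed Lipschitz manifolds at logarithmic degree. On $C^{1,\alpha}$ manifolds, the $L^2$ regularity of the tangent field characterizes each exponent $s<1$ of the mean absolute error of diffusive networks. We do not claim that the factor $\vartheta$ in Case 1 is optimal. For the $L^2$ error with $d\ge3$, a gap remains between the sufficient $(s,d)$-regularity and the necessary $(s,2)$-regularity.

## APPENDIX

Let $\mu_n$ be the empirical measure. We write $\mu\psi=\int\psi\,d\mu$ and often omit $\mathbf P_n$. Define

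$$E_r(u,v)=\iint J(x,y)(u(x)-u(y))(v(x)-v(y))\,d\mu\,d\mu,$$

and define $E_n$ likewise with $\mu_n$. These are the forms of $\mathcal L_r$ and $\mathbf L_n$. Adding the corresponding $L^2$ inner products to $E,E_r,E_n$ gives $\mathcal A,\mathcal A_r,\mathcal A_n$. A form with one argument is evaluated on the diagonal. Finally, $\operatorname{Lip}_x$ is the Lipschitz constant on $B(x,r)$.

### A. Geometric Estimates

Let $K=\frac12(r^2-|x-y|^2)J$. Its ambient gradient in $y$ is $-(y-x)J$, and its integral over any $d$-plane through $x$ is one. Put $\Theta_r(x)=\int K(x,y)d\mu(y)$ and

$$\mathcal B_x(\varphi,\psi)=\int\big[J\,(\varphi(y)-\varphi(x))(\psi(y)-\psi(x))-K\,\nabla\varphi(y)\cdot\nabla\psi(y)\big]d\mu(y).$$

By symmetry of $K$,

$$(E_r-E)(\varphi,\psi)=\int\big[\mathcal B_x(\varphi,\psi)+(\Theta_r-1)\nabla\varphi\cdot\nabla\psi\big]d\mu(x).\tag{8}$$

Define

$$G_\rho(x;\psi)^2=\rho^{-d}\!\int_{B(x,\rho)}\!|\nabla\psi|^2,\qquad[\psi]_x^2=r^{-d}\!\int_{B(x,r)}\!\big(|\nabla\psi|^2+r^{-2}|\psi-\psi(x)|^2\big).$$

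For Lipschitz functions, Cauchy–Schwarz and (F1) on dyadic balls give

$$|\mathcal B_x(\varphi,\psi)|\le C[\varphi]_x[\psi]_x,\qquad r|\mathcal L_r\psi(x)|\le C[\psi]_x\le C\sum_{j\ge0}2^{-j}G_{2^{-j}Cr}(x;\psi).\tag{9}$$

**Lemma 1.** *Let $T$ be a $d$-plane with unit $d$-vector $\nu_0$ and orthogonal projection $\pi$. Put $\beta=|\nu-\nu_0|$ and $\eta_x=r^{-d}\int_{B(x,r)}\beta^2+[\pi^\perp y]_x^2$. For $\mathbf q\in T$ and $\ell(y)=\mathbf q\cdot y$,*

$$|\mathcal B_x(\ell,\psi)|\le C\eta_x|\mathbf q|\operatorname{Lip}_x\psi,\qquad r|\mathcal L_r\ell(x)|\le C\eta_x|\mathbf q|.$$

*Proof.* The determinant of $\pi:T_y\to T$ is $\mathsf j=\nu\cdot\nu_0=1-\beta^2/2$. Hence the sines of the principal angles between the two planes are at most $\beta$.

Let $V_{\mathbf q}(y)=\operatorname{adj}(\pi|_{T_y})\mathbf q\in T_y$. Then $\pi V_{\mathbf q}=\mathsf j\mathbf q$ and $|\pi^\perp V_{\mathbf q}|\le\beta|\mathbf q|$. Moreover, $V_{\mathbf q}\cdot\nabla\zeta\,d\mu=d\zeta\wedge\pi^*(\iota_{\mathbf q}\mathrm{vol}_T)$ is exact. So, for $\zeta\in H^1$ compactly supported in a chart and any vector $\mathbf v$,

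$$\int V_{\mathbf q}\cdot\nabla\zeta\,d\mu=0,\qquad|(V_{\mathbf q}-\mathbf q)\cdot\mathbf v|\le|\mathbf q|\big(\beta^2|\mathbf v|+\beta|\pi^\perp\mathbf v|\big).\tag{10}$$

For $\mathbf v\in T_y$, the last bound is at most $2\beta^2|\mathbf q||\mathbf v|$. Apply the identity to $\zeta=K(x,\cdot)(\psi-\psi(x))$ and to $\zeta=K(x,\cdot)$, and use the inequality to replace $V_{\mathbf q}$ by $\mathbf q$. ∎

Take $\nu_0=\nu(x)$ and set $\kappa(x)=\eta_x+|\Theta_r(x)-1|$. By (9), $\eta_x\le C\sum_j2^{-j}\tau_{2^{-j}Cr}(x)$. At almost every $x$, we have $\tau_r\to0$ and $\Theta_r\to1$ as $r\to0$. Thus $\kappa$ is bounded and tends to zero almost everywhere.

For an orthonormal basis $(e_i)$ of $\mathbb R^N$ adapted to $T_x$,

$$r\partial_r\Theta_r=\int\big(J|x-y|^2-d\cdot K\big)d\mu=\sum_i\mathcal B_x(e_i\cdot y,e_i\cdot y)=O(\eta_x).$$

Here we used Lemma 1 for tangent $e_i$ and (9) for normal $e_i$. Integrating in $r$ gives

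$$\kappa(x)\le C\int_0^{Cr}\tau_\rho(x)\,\frac{d\rho}\rho.\tag{11}$$

For $v=Rg$, write $G_\rho=G_\rho(\cdot\,;v)$. With integrals over $B(x,\rho)$, define

$$Y_\rho^2=\min_{\mathbf q\in T_x}\rho^{-d}\!\int|\nabla(v-\mathbf q\cdot y)|^2,\qquad O_\rho^2=\min_{\mathbf q\in\mathbb R^N}\rho^{-d}\!\int|\nabla v-\mathbf q|^2,$$

$$U_\rho=G_\rho^2\,\rho^{-d}\!\int|\nu-\nu(x)|^4+\rho^{2-d}\!\int|\mathcal Lv|^2.$$

If $\tau_\rho(x)$ is below a small constant, the minimizer in $Y_\rho$ has $|\mathbf q|\le CG_\rho$. Otherwise we use $O_\rho\le G_\rho$. In both cases, $O_\rho^2\le C(Y_\rho^2+\tau_\rho G_\rho^2)$.

**Lemma 2.** *For $0<s'<1$ and $\rho\le\rho_0$,*

$$\|Y_\rho\|_2^2\le C\rho^{2s'}\Big(\|g\|_2^2+\sup_{\rho\le\rho'\le\rho_0}(\rho')^{-2s'}\|U_{\rho'}\|_1\Big).\tag{12}$$

*Proof.* By integration and iteration, it suffices to prove $Y_{\theta\rho}^2\le\frac12\theta^{2s'}Y_\rho^2+CU_\rho$ pointwise, for a small fixed $\theta$. Suppose this fails along a sequence with $C=j\to\infty$. Translate, rotate and rescale so that $x=0$, $T_x=T=\mathbb R^d$, $\rho=1$ and $Y_1=1$.

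Since $Y_\theta^2\le\theta^{-d}$, we have $U_1\to0$. Since $G_1\ge1$, also $\int\beta^4\to0$. Let $w_j=v-\mathbf q\cdot y-\text{const}$, with the minimizing $\mathbf q$. By (10), for $\zeta$ supported in a chart inside $B(0,1)$,

$$\Big|\int\nabla w_j\cdot\nabla\zeta\Big|\le o(1)\|\nabla\zeta\|_2.$$

Take uniformly bi-Lipschitz charts $\Psi_j$ on a fixed small ball, with $\Psi_j(0)=0$, and normalize $w_j\circ\Psi_j$ to have mean zero. Along a subsequence, $\Psi_j$ converges uniformly to a bi-Lipschitz $\Psi$. Its image lies in $T$, because $\int\beta^2\to0$, and contains a fixed ball about $0$, by invariance of domain. We may also assume $w_j\circ\Psi_j\to w\circ\Psi$ in $L^2$, with $\|w\|_2\le C$.

Let $\zeta$ be smooth and compactly supported in that ball of $T$. Apply (10) with $\mathbf q=e_i$ to $w_j\,(\partial_i\zeta)\circ\pi$ and sum over $i\le d$. This gives

$$\int w_j\sum_i(\partial_i^2\zeta)\circ\pi\ \mathsf j\,d\mu=-\int\nabla w_j\cdot\nabla(\zeta\circ\pi)\,d\mu+o(1)=o(1).$$

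In the chart, $\mathsf j\,d\mu=\det\nabla(\pi\Psi_j)\,dz$, and these Jacobians converge weakly-$*$ to $\det\nabla\Psi$. So $w$ is harmonic. Its affine Taylor polynomial $\ell$ satisfies $|w-\ell|\le C\theta^2$ within radius $3\theta$.

By (10), $w_j-\ell\circ\pi$ obeys the same approximate equation as $w_j$. Test it with $\chi^2(w_j-\ell\circ\pi)$, where $\chi$ cuts off between radii $\theta$ and $2\theta$. This yields $\limsup Y_\theta^2\le C\theta^2$ with $C$ independent of $\theta$, a contradiction for small $\theta$. ∎

Fix a large $K_0=K_0(\mathcal M)$ and abbreviate $G=G_{K_0r}$, $O=O_{K_0r}$. With $a'$ conjugate to $a$, define

$$\Omega=r^2+\sup_{\|g\|_{a'}\le1}\int(\kappa G^2+O^2)\,d\mu+\sup_{\|g\|_2\le1}\sup_x\int_{B(x,r)}|\nabla Rg|^2.$$

**Lemma 3.** *In each case, $\Omega\le C\omega(\epsilon)$.*

*Proof.* In Cases 1, 2, 3, take respectively $q=q_0$, $2p/(p-2)$, $\infty$, and write $\omega=r^{2\bar s}$. By Jensen's inequality and (F3) or (F4), $\|G_{\rho'}\|_q\le C$ whenever $\|g\|_{a'}\le1$. Therefore

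$$\int\tau_\rho G_{\rho'}^2\le C\|\tau_\rho\|_{1/(1-2/q)}\le C\rho^{2\bar s}\quad\text{for all }\rho,\rho'\le\rho_0.$$

Case 1 uses $\|\tau_\rho\|_{1/\vartheta}\le C\|\tau_\rho\|_1^\vartheta$. Now (11) and (12) bound the second term of $\Omega$.

By Hölder's inequality, the third term is at most $Cr^{d(1-2/q)}$ for any $q$ allowed in (F3). Use $q=q_0$ in Case 1, and $1/q=1/2-s/d$ in Cases 2 and 3.

In Case 0, $\kappa$ and $\tau_r$ tend to zero in $L^{1/\vartheta}$. The same estimates give $\Omega\to0$, and we take $\omega=\Omega$. ∎

### B. Proof of Proposition 1

Assume $\|f\|_\infty\le1$. Since $\|\Delta f\|_{a,n}\le2$, it suffices to treat $2\le t\le D$.

**Step 1: interpolation.** Choose a maximal $r/8$-separated set $\{z_k\}$, with Voronoi cells $Q_k$ of measure comparable to $r^d$. Take a partition of unity $\chi_k\ge0$ supported in $B(z_k,r/4)$, with Lipschitz constants at most $C/r$. Write $k\sim l$ if $|z_k-z_l|\le3r$.

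Let $\mathcal G$ be the event that $\frac12\mu(Q_k)\le\mu_n(Q_k)\le2\mu(Q_k)$ for all $k$. Chernoff's bound and (3) give $\mathbb P(\mathcal G^c)\le Ce^{-cD}$. So $\mathcal G^c$ contributes at most $Ce^{-cD/t}\le Ct/D$ to (5).

For a graph signal $w$ with cell means $\bar w_k$, put $Iw=\sum_k\bar w_k\chi_k$. By (F1), cells within distance $Cr$ are linked by a chain of boundedly many cells in which consecutive cells are completely joined. Average the triangle inequality over one point in each cell of the chain. On $\mathcal G$, this gives

$$r^d\sum_k\bar w_k^2+r^{d-2}\sum_{k\sim l}(\bar w_k-\bar w_l)^2+r^{-2}\|w-Iw\|_{2,n}^2+\int(\operatorname{Lip}_xIw)^2d\mu\le C\mathcal A_n(w).\tag{13}$$

The same holds with $\mu$ and $\mathcal A_r$ for $w\in L^2(\mu)$. Comparing $w$ and $Iw$ with the cellwise constant function gives

$$\|w\|_{a,n}\le C\|Iw\|_a+Cr\mathcal A_n(w)^{1/2}.\tag{14}$$

For $v=Rg$, let bars denote $\mu$-means over cells, and put

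$$Sv(y)=\sum_k\chi_k(y)\big(\bar v_k+\overline{\nabla v}_k\cdot(y-\bar y_k)\big).$$

Let $\mathbf p_k$ be the mean of $\nabla v$ over $B(z_k,K_0r/2)$. For $l\sim k$, we have $|\overline{\nabla v}_l-\mathbf p_k|\le C\inf_{Q_k}O$. By (F1), the means of $v-\mathbf p_k\cdot y$ over these cells differ by at most $Cr\inf_{Q_k}O$. Hence

$$|\mathbf p_k|\le C\inf_{Q_k}G,\qquad\operatorname{Lip}\big(Sv-\mathbf p_k\cdot y;B(z_k,2r)\big)\le C\inf_{Q_k}O,$$

$$r^{-1}\|Sv-v\|_2+\|\nabla(Sv-v)\|_2\le C\|O\|_2.\tag{15}$$

For $x\in Q_k$, split $Sv=\ell+\psi$, where the slope of $\ell$ is the projection of $\mathbf p_k$ onto $T_x$. Lemma 1 and (9) give

$$[\psi]_x+r|\mathcal L_rSv(x)|\le C\big(\inf_{Q_k}O+\kappa(x)^{1/2}\inf_{Q_k}G\big).\tag{16}$$

Insert this splitting in (8). Use Lemma 1 on terms containing a linear part, and (9) on the rest. If $u,v$ are images under $R$ of the unit ball of $L^{a'}$, we obtain

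$$|(E_r-E)(Su,Sv)|\le C\Omega,\qquad|(E_r-E)(Sv,Iw)|\le C\Omega^{1/2}\mathcal A_n(w)^{1/2}.\tag{17}$$

**Step 2: concentration.** For $\Gamma\ge0$, let $\|\Gamma\|_*^2=r^d\sum_k\sup_{Q_k}\Gamma^2$. Consider Hilbert-valued functions with $|\psi|\le\Gamma$ and $|\Psi(x,y)|\le r^{-d}\mathbf 1_{|x-y|\le r}\min(\Gamma(x),\Gamma(y))$. For $2\le t\le CD$, both $Z=\mu_n\psi$ and $Z=\mu_n^{\otimes2}\Psi$ satisfy

$$\mathsf m_t(Z-\mathbb EZ)\le C\sqrt{t/n}\,\|\Gamma\|_*.\tag{18}$$

To prove this, let $Z^{(i)}$ use an independent copy of $x_i$. The Efron–Stein inequality and [20, Theorem 2], the latter applied to $|Z-\mathbb EZ|$, give

$$\mathsf m_t(Z-\mathbb EZ)\le C\sqrt t\ \mathsf m_t\Big(\big(\textstyle\sum_i|Z-Z^{(i)}|^2\big)^{1/2}\Big).$$

Let $N_*$ be the largest number of points and copies in one cell. The sum is at most $Cn^{-1}(1+N_*/D)^3\|\Gamma\|_*^2$. Since $\mathbb Ee^{N_*}\le e^{CD}$, we have $\mathsf m_{3t}(N_*)\le CD$, and (18) follows.

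For bounded $\psi\ge0$ and $t\ge1$, Bernstein's inequality also gives

$$\mathsf m_t\big((\mu_n\psi-2\mu\psi)_+^{1/2}\big)\le C\sqrt{t\|\psi\|_\infty/n}.\tag{19}$$

Note that $\sqrt{t/n}\le r^2+t/D$, because $d\ge2$.

**Step 3: local fluctuations.** Let $\|g\|_2\le1$ and $g_k^2=r^{-d}\int_{B(z_k,K_0r)}(v^2+|\nabla v|^2)$. By (F3) and Sobolev embedding, $\int_{B(x,r)}v^2\le Cr^2$. Thus

$$r^d\sum_kg_k^{q_0}\le C,\qquad\max_kg_k^2\le C\Omega r^{-d}.\tag{20}$$

Let $\mathcal F_k$ consist of the functions $\chi_l$ and the coordinates of $\chi_l\,(y-\bar y_l)/r$, for $l\sim k$. On $B(z_k,2r)$,

$$Sv=\bar v_k+r\sum_{\psi\in\mathcal F_k}c_\psi\psi,\qquad|\bar v_k|+|c_\psi|\le Cg_k.$$

Put $T_{kl}(\psi)=(\mu_n^{\otimes2}-\mu^{\otimes2})[J\,(\psi(x)-\psi(y))\chi_k(x)\chi_l(y)]$. Let $\xi_k$ be the sum, over $\psi\in\mathcal F_k\cup\{1\}$ and $l\sim k$, of

$$r^{-d}|(\mu_n-\mu)(\psi\chi_k)|,\qquad r^{2-d}|T_{kl}(\psi)|,\qquad r^{-d/2}\big((\mu_n-2\mu)(\kappa\mathbf 1_{Q_k})\big)_+^{1/2},$$

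and $r^{2-d/2}\|\mathbf 1_{Q_k}(\mathbf L_n-\mathcal L_r)\psi\|_{2,n}$.

We claim that $\mathsf m_t(\xi_k\mathbf 1_{\mathcal G})\le C\sqrt{t/D}$ for $2\le t\le CD$. The first three terms follow from (18), (19) and $r^{2-d}|\mathbb ET_{kl}|\le C/n$. For the last, put $W_i=r^2(\mathbf L_n\psi-\mathcal L_r\psi)(x_i)$. On $\mathcal G$, Hölder's inequality bounds the $t$-th power of that term by $C^tD^{-1}\sum_i\mathbf 1_{Q_k}(x_i)|W_i|^t$. Conditionally on $x_i$, Bernstein's inequality gives $\mathsf m_t(W_i)\le C\sqrt{t/D}$. This proves the claim.

Set $X=(r^d\sum_k\xi_k^{2/\vartheta})^{\vartheta/2}$. Minkowski's and Hölder's inequalities and (20) give

$$\mathsf m_{2t}(X\mathbf 1_{\mathcal G})\le C\sqrt{t/D},\qquad r^d\sum_k\xi_k^2g_k^2\le CX^2.\tag{21}$$

**Step 4: the residual.** On $\mathcal G$, simultaneously for all $w$ and all $v=Rg$ with $\|g\|_{a'}\le1$,

$$|\mathcal A_n(Sv,w)-\mathcal A(v,Iw)|\le C(\Omega^{1/2}+X)\mathcal A_n(w)^{1/2}.\tag{22}$$

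Indeed, the difference equals

$$\langle(1+\mathbf L_n)Sv,w-Iw\rangle_n+(\mathcal A_n-\mathcal A_r)(Sv,Iw)+(E_r-E)(Sv,Iw)+\mathcal A(Sv-v,Iw).$$

By (16), (21) and the last two parts of $\xi_k$, we have $r\|(1+\mathbf L_n)Sv\|_{2,n}\le C(\Omega^{1/2}+X)$. With (13), this bounds the first term. The second term equals

$$\sum_k\bar w_k(\mu_n-\mu)(\chi_kSv)+\sum_{k\sim l}(\bar w_k-\bar w_l)T_{kl}(Sv).$$

Its size is at most $Cr^d\sum_{k\sim l}\xi_kg_k(|\bar w_k|+|\bar w_k-\bar w_l|/r)$, so (13) and (21) apply. The last two terms are bounded by (17) and (15).

**Step 5: duality.** Let $u=Rf$ and $e=R_nf-Su$. Then

$$\mathcal A_n(e,w)=\langle f,w-Iw\rangle_n+(\mu_n-\mu)(fIw)+\mathcal A(u,Iw)-\mathcal A_n(Su,w).$$

Put $X_f^2=r^{-d}\sum_k|(\mu_n-\mu)(f\chi_k)|^2$. By (18), $\mathsf m_{2t}(X_f)\le C\sqrt{t/D}$. Taking $w=e$ gives $\mathcal A_n(e)^{1/2}\le C(\Omega^{1/2}+X+X_f)$ on $\mathcal G$.

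Choose $\|g\|_{a'}\le1$ with $\|Ie\|_a=\langle g,Ie\rangle=\mathcal A(Rg,Ie)$. Then (14) and (22) give

$$\|e\|_{a,n}\le C\Big(\Omega+X^2+X_f^2+\sup_{\|g\|_{a'}\le1}|Z(g)|\Big),$$

where $Z(g)=\mathcal A_n(e,Sv)=\mu_n((f-Su)Sv)-E_n(Su,Sv)$ and $v=Rg$.

For deterministic $g$ in this ball,

$$\mathbb EZ(g)=\mathcal A(u-Su,Sv-v)+\langle u-Su,g\rangle+(E-E_r)(Su,Sv)+E_r(Su,Sv)/n.$$

This is $O(\Omega+1/n)$, by (15) and (17). Next, regard $Z$ as a random element of the dual of $L^2$. By (20), estimate (18) applies with $\Gamma(x)=C(\Omega r^{-d})^{1/2}(1+|Su(x)|+\operatorname{Lip}_xSu)$. It gives

$$\mathsf m_t(Z-\mathbb EZ)\le C\sqrt{t\Omega/D}\le C(\Omega+t/D).$$

Finally, $\Delta f=e+(Su-u)$. Testing the equation for $u$ with $u$ times a squared cutoff gives $\int_{Q_k}|\nabla u|^2\le Cr^{d-2}$, so $\|Su\|_\infty\le C$. Now (15) and (19) give $\mathsf m_t(\|Su-u\|_{2,n})\le C(\Omega+t/D)$. Lemma 3 completes the proof. ∎

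### C. Proof of Proposition 2

**Step 1: test signals.** Let $\varphi$ be smooth and compactly supported in a $C^{1,\alpha}$ chart. In coordinates, $\mathcal L\varphi$ is the divergence of a $C^\alpha$ field divided by the volume density. Mollifying that field gives bounded $f$ with $Rf$ arbitrarily $C^1$-close to $\varphi$, by (F4).

By compactness, there are finitely many bounded $f_i$ such that $u_i=Rf_i$ satisfy $\sum_i|\nabla u_i|^2\ge c$ everywhere. Add constants to make $f_i\ge0$. For $u=u_i$, $f=f_i$ and $\varrho=\mathcal L_ru-\mathcal Lu$,

$$\langle f,(R-R_r)f\rangle=(E_r-E)(u)-\langle\varrho,R_r\varrho\rangle.\tag{23}$$

**Step 2: the last term is negligible.** Averaging the triangle inequality over a third point gives $\mathsf T(\rho)\le C\mathsf T(2r)$ for $\rho\le r$. So $\mathsf T^*(\rho)\le C\mathsf T^*(r)$ for $\rho\le Cr$.

Since $\nu$ is $\alpha$-Hölder, $\|\tau_\rho\|_2^2+\|U_\rho\|_1\le C(\rho^{2\alpha}\mathsf T(\rho)+\rho^2)$. Fix $0<\delta<\min(\alpha,1-s)$. Lemma 2 with $s'=s+\delta$ gives

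$$\|\tau_\rho\|_2^2+\|Y_\rho\|_2^2\le C\rho^{2\delta}\mathsf T^*(\rho).$$

The minimizing slopes in $Y_\rho(x)$ and $Y_{\rho/2}(x)$ differ by at most $CY_\rho(x)$, and they tend to $\nabla u(x)$ as $\rho\to0$. By (9), the function $\Sigma(x)=[u-\nabla u(x)\cdot y]_x$ is therefore at most $C\sum_jY_{2^{-j}Cr}(x)$. With (11) and Minkowski's inequality, this yields

$$\|\kappa\|_2^2+\|\Sigma\|_2^2=o(\mathsf T^*(r)).\tag{24}$$

Now $\langle\varrho,w\rangle=\langle\varrho,w-Iw\rangle+(E_r-E)(u,Iw)$. By Lemma 1, (8), (9) and (13), its size is at most $C(r+\|\kappa\|_2+\|\Sigma\|_2)\mathcal A_r(w)^{1/2}$. Taking $w=R_r\varrho$ proves $\langle\varrho,R_r\varrho\rangle=o(\mathsf T^*(r))$.

**Step 3: second-order expansion.** Fix $\Lambda\ge2$. Below, $o(1)$ refers to $r\to0$ with $\Lambda$ fixed, and $c,C$ do not depend on $\Lambda$.

Near $x_0$, write $\mathcal M$ as the graph of $W$ over $T_{x_0}$, with $z=0$ at $x_0$. On $|z|\le2\Lambda r$ we have $\nabla W=o(1)$, uniformly in $x_0$. Normalize $W$ to have mean zero there, and put $\mathcal E(x_0)=\int_{|z|\le2\Lambda r}|\nabla W|^2$. Then

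$$(\Lambda r)^{-d}\int\mathcal E(x_0)\,d\mu(x_0)\le C\mathsf T(3\Lambda r)\le C\Lambda^{2s}\mathsf T^*(r).\tag{25}$$

Let $x$ lie over $z$, with $|z|\le\Lambda r$. Let $\mathbf q$ be the projection of $\nabla u(x)$ onto $T_{x_0}$, and let $\ell=\mathbf q\cdot y$. Take $\eta_x$ relative to the plane $T_{x_0}$. Then $\operatorname{Lip}_x(u-\ell)=o(1)$ and $[u-\ell]_x\le\Sigma(x)+o(1)\eta_x^{1/2}$. By Lemma 1 and (9), the integrand of (8) for $(u,u)$ equals

$$\int J\,(\mathbf q\cdot(y-x))^2d\mu-|\mathbf q|^2+\int K\operatorname{dist}(\mathbf q,T_y)^2d\mu,\tag{26}$$

up to an error $O(\Sigma^2)+o(1)(\eta_x+|\nabla W(z)|^2)$.

The area element is $1+\frac12|\nabla W|^2+O(|\nabla W|^4)$, and $\operatorname{dist}(\mathbf q,T_y)^2=|\partial_{\mathbf q}W|^2+O(|\nabla W|^4)$. In a unit direction $e$, the projection of $B(x,r)$ has radius

$$r-(1+o(1))\,|W(z+re)-W(z)|^2/(2r).$$

Let $J(h),K(h)$ be the kernels on $\mathbb R^d$, and let $\operatorname{av}_e$ average over the unit sphere. The quadratic part of (26) is then

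$$\begin{aligned}\mathcal Q_z(W)={}&\int\Big[\tfrac12J(h)(\mathbf q\cdot h)^2|\nabla W(z+h)|^2+K(h)|\partial_{\mathbf q}W(z+h)|^2\Big]dh\\&-\frac{d(d+2)}{2r^2}\operatorname{av}_e(\mathbf q\cdot e)^2|W(z+re)-W(z)|^2.\end{aligned}$$

Since $\nabla u$ is continuous, we may freeze $\mathbf q=\nabla u(x_0)$ in $\mathcal Q_z$. All errors other than $O(\Sigma^2)$ have absolute integral $o(\mathcal E)$ over $|z|\le\Lambda r$.

**Step 4: coercivity.** Affine functions lie in the kernel of the bilinear form $\mathcal Q_z$. To check this, take $z=0$ and a scalar component $\mathbf a\cdot h+\psi(h)$ with $\psi(0)=0$. The cross term is

$$\int J(\mathbf q\cdot h)^2\partial_{\mathbf a}\psi+2(\mathbf a\cdot\mathbf q)\int K\partial_{\mathbf q}\psi-\frac{d(d+2)}r\operatorname{av}_e(\mathbf q\cdot e)^2(\mathbf a\cdot e)\psi(re).$$

Integrate by parts. The boundary part of the first term cancels the third term, and its interior part cancels the second.

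Consequently $|\mathcal Q_z(W_1,W_2)|\le CN_z(W_1)N_z(W_2)$, where

$$N_z(W)^2=r^{-d}\!\int_{|h|\le r}\!|\nabla W(z+h)-\nabla W(z)|^2dh+r^{-2}\operatorname{av}_e|W(z+re)-W(z)-r\partial_eW(z)|^2.$$

Note that $N_z(W)^2\ge c\,\tau_r(x)$.

Recall that $d(d+2)\operatorname{av}_e(\mathbf q\cdot e)^2(\mathbf a\cdot e)^2=|\mathbf q|^2|\mathbf a|^2+2(\mathbf q\cdot\mathbf a)^2$. For compactly supported $W_0\in C^1$, this gives

$$\int\mathcal Q_z(W_0)\,dz=\frac{d(d+2)}2\operatorname{av}_e(\mathbf q\cdot e)^2\Big(\|\partial_eW_0\|_2^2-r^{-2}\|W_0(\cdot+re)-W_0\|_2^2\Big).$$

Since $b^2-4\sin^2(b/2)\ge cb^2\min(1,b^2)$, the Fourier multiplier of this form is at least $c|\mathbf q|^2|\xi|^2\min(1,r^2|\xi|^2)$. The multiplier of $\int N_z^2\,dz$ is at most $C|\xi|^2\min(1,r^2|\xi|^2)$. Hence

$$\int\mathcal Q_z(W_0)\,dz\ge c|\mathbf q|^2\int N_z(W_0)^2dz.\tag{27}$$

**Step 5: localization.** Let $\chi(z)=\chi_0(z/\Lambda r)$, where $\chi_0$ is smooth, radial, supported in the unit ball, and $\int\chi_0^2=1$. The product rule and Poincaré's inequality $\int_{|z|\le2\Lambda r}|W|^2\le C(\Lambda r)^2\mathcal E$ give

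$$\int N_z\big(\chi W-\chi(z)W\big)^2dz\le C\Lambda^{-2}\mathcal E.$$

Apply (27) to $\chi W$, sum over the $u_i$, and use Young's inequality. Writing $\mathcal Q^i$ for the form of $u_i$, we get

$$\sum_i\int\chi^2\mathcal Q_z^i(W)\,dz\ge c\int\chi^2\tau_r\,dz-C\Lambda^{-2}\mathcal E.$$

Integrate against $(\Lambda r)^{-d}d\mu(x_0)$. Each point of $\mathcal M$ receives total weight $1+o(1)$. The resulting error is $o(\mathsf T^*)$, because Step 3 bounds the absolute integral of the integrand in (8) by $C\Lambda^{2s}\mathsf T^*$. By (24) and (25),

$$\sum_i(E_r-E)(u_i)\ge c\,\mathsf T(r)-\big(C\Lambda^{2s-2}+o(1)\big)\mathsf T^*(r).$$

Since $s<1$ and $\Lambda$ is arbitrary, (23) and Step 2 give (6). ∎

### D. Proofs of Theorems 1 and 2 and Corollary 1

It suffices to prove the moment bounds, since Markov's inequality gives the probability bounds. Write $\mathbf P=\mathbf P_n$. It is an isometry from $L^2(\mu)$ into the space of square-integrable random graph signals, and the identities below hold in that space. The graph resolvent and semigroup contract both norms $\|\cdot\|_{a,n}$.

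Powers of $z=(1+\lambda)^{-1}$ are handled by Proposition 1 and

$$R_n^j\mathbf P-\mathbf PR^j=\sum_{i<j}R_n^{j-1-i}\Delta R^i.$$

**Diffusive filters.** Two integrations by parts write $\hat h$ as a quadratic polynomial in $z$ with coefficients $O(A)$, plus $\int(\tilde h+2\tilde h'+\tilde h'')(\theta)\,z^2e^{-\theta\lambda}d\theta$. We use the Trotter–Kato identity

$$R_n^2e^{-\theta\mathbf L_n}\mathbf P-\mathbf PR^2e^{-\theta\mathcal L}=R_ne^{-\theta\mathbf L_n}\Delta+\Delta Re^{-\theta\mathcal L}+\int_0^\theta e^{-(\theta-\theta')\mathbf L_n}\Delta e^{-\theta'\mathcal L}d\theta'.$$

It follows by differentiating $e^{-(\theta-\theta')\mathbf L_n}R_n\mathbf PRe^{-\theta'\mathcal L}$ in $\theta'$. Proposition 1, (F2) and Minkowski's inequality now give (7).

**Spectrally regular filters.** Let $\rho_k=(1+\lambda_k)^{-1}$. The error of $z^mb(z)$ is

$$b(R_n)(R_n^m\mathbf P-\mathbf PR^m)f+\sum_k\rho_k^m\langle f,\phi_k\rangle\big(b(R_n)-b(\rho_k)\big)\mathbf P\phi_k.$$

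By the spectral theorem, $\|(b(R_n)-b(\rho_k))\mathbf P\phi_k\|_{2,n}\le A\|\Delta\phi_k\|_{2,n}$. By (F2), Cauchy–Schwarz and $m>d/2$,

$$\sum_k\rho_k^m|\langle f,\phi_k\rangle|\,\|\phi_k\|_\infty\le C\|f\|_2.$$

So Proposition 1 applies term by term, and this part of the filter has norm at most $CA$ on $L^\infty$.

The remainder, of size $\gamma$, contributes at most $\gamma\|f\|_\infty$ on the graph. Its manifold output has $L^2$ norm at most $\gamma\|f\|_\infty$ and supremum at most $CA\|f\|_\infty$, so (19) controls its samples. This proves Theorem 1.

**Networks.** Let $\varepsilon_l$ be the largest moment $\mathsf m_t$ of a feature error in layer $l$. Let $M_l$ be the largest supremum norm of an MNN feature in that layer. These features are deterministic, so Theorem 1 gives

$$M_l\le F_{l-1}HM_{l-1},\qquad\varepsilon_l\le F_{l-1}(H\varepsilon_{l-1}+C\delta_tM_{l-1}),\qquad\varepsilon_0=0.$$

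Solving this recursion, as in [1], proves Theorem 2.

**Corollary 1.** The root mean square filter error is at most $2\sup|\hat h|\,\|f\|_2$. By density, it suffices to take $f=\phi_k$. For every $\delta>0$, we have $|\hat h(\lambda)-\hat h(\lambda_k)|\le\delta+C_\delta|z-\rho_k|$. So the error is at most $\delta\|\phi_k\|_{2,n}+C_\delta\|\Delta\phi_k\|_{2,n}$. Apply Case 0 of Proposition 1, let $\delta\to0$, and induct over the layers. ∎

### E. Proof of Theorem 3

Statement 1 implies statement 2 by Theorem 2 with $t=1$. Statement 2 implies statement 3, with $\tilde h(t)=e^{-t}$. For $f\ge0$, both resolvents give nonnegative outputs, so the error in statement 3 is $\Delta f$.

Let $u=R_rf$ and $\varrho_n=\mathbf P\mathcal L_ru-\mathbf L_n\mathbf Pu$. Then $R_n\mathbf Pf-\mathbf Pu=R_n\varrho_n$. Computing the variance conditionally on one sample gives

$$r^2\,\mathbb E\|\varrho_n\|_{2,n}^2=4c_d(1-1/n)E_r(u)/D+O_f(r^2/n).\tag{28}$$

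Assume statement 3 and let $n\to\infty$ at fixed $r$. By (28), $\|R_rf-Rf\|_1\le C_fr^{2s}$. Proposition 2 then gives, for all small $r$,

$$r^{-2s}\mathsf T(r)\le C+\tfrac12\sup_{r\le\rho\le\rho_0}\rho^{-2s}\mathsf T(\rho).$$

Take the supremum over $r\ge r'$, absorb the last term, and let $r'\to0$. This proves statement 1.

For the final assertion, expanding $\mathbf Pf=(1+\mathbf L_n)\mathbf Pu+\varrho_n$ gives

$$\mathbb E\langle f,\Delta f\rangle_n=\langle f,(R_r-R)f\rangle+E_r(u)/n+\mathbb E\langle\varrho_n,R_n\varrho_n\rangle_n.$$

The first term is at least $-C_fr^{2s}$. Since $u\to Rf$ boundedly in $L^1$, we have $E_r(u)=\langle f,u\rangle-\|u\|_2^2\to E(Rf)>0$.

On $\mathcal G$, $R_n\ge cr^2$. Always $|\varrho_n|\le C_fn^2$, and $\mathbb P(\mathcal G^c)\le Cn^{-6}$ when $C_0$ is large. By (28), the last term is therefore at least $c_f/D$ for small $r$. We conclude with $\langle f,\Delta f\rangle_n\le\|f\|_\infty\|\Delta f\|_{1,n}$. ∎
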